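\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\esi}{\trianglelefteq}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Exponential Stochastic Inequalities without Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded excess losses, the Bernstein and central conditions are equivalent. Gr\"unwald, P\'erez-Ortiz and Mhammedi extended this to unbounded losses, assuming bounded second moments and a witness condition, with an arbitrarily small loss in the exponent. We prove an equivalence that needs neither assumption and loses nothing in the exponent. For every $\beta<1$, an arbitrary family satisfies the central condition with exponent $1-\beta$ if and only if it has an exponential tail on one side and satisfies the $\beta$-Bernstein condition after being {\em clipped\/} on the other. These conditions are also equivalent to a second-order exponential stochastic inequality and, given the exponential tail, to the fast rate $n^{-1/(2-\beta)}$ for averages at a {\em single\/} confidence level above $1/2$. The result extends beyond power laws, up to a logarithmic threshold that we show to be exact. We also determine when clipping can be omitted: moments of order $(2-\beta)/(1-\beta)$ suffice, and no lower order does.
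\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\{X_f:f\in\cF\}$ be a family of real random variables, and let $\mu_f=-\E[X_f]$. In statistical learning, $-X_f$ is the excess loss of a predictor $f$, and $\mu_f$ is its excess risk. We use the {\em exponential stochastic inequality\/} (ESI) notation of \citet{KGE16}, in which
\[
X\esi_\eta Y\quad\text{stands for}\quad \E[\e^{\eta(X-Y)}]\le 1 .
\]
Fix $0\le\beta<1$ and put $\gamma=1-\beta$. Two conditions are commonly used to obtain rates of order $n^{-1/(1+\gamma)}$. The {\em $\beta$-Bernstein condition\/} \citep{BM06} asks that, for some $B$ and all $f$,
\begin{equation}\label{eq:bern}
0\le\mu_f<\infty\quad\text{and}\quad \E[X_f^2]\le B\mu_f^{\beta}.
\end{equation}
The {\em central condition\/} \citep{EGMRW15} asks that, for some $C^\circ,\eta^\circ>0$ and all $f$,
\begin{equation}\label{eq:central}
X_f\esi_\eta C^\circ\eta^{1/\gamma}\quad\text{for all }0<\eta\le\eta^\circ .
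\end{equation}
A family that satisfies \eqref{eq:central} is called {\em $\gamma$-strong}. \Citet[Theorem 5.4 and Section 5.2]{EGMRW15} showed that the two types of condition are equivalent for bounded losses, and that for unbounded losses neither implies the other.

The most general equivalence for unbounded variables that we know of is Theorem~24 of \citet{GPM23}, whom we refer to as GPM. It concerns families that are {\em regular}, meaning $\sup_f\E[X_f^2]<\infty$, and that satisfy the {\em squared-witness condition\/}: for $U_f=X_f$ or for $U_f=(X_f)_-$, there are $c_0<1$ and $C_0>0$ with
\begin{equation}\label{eq:witness}
\E[U_f^2\ind{U_f^2\ge C_0}]\le c_0\,\E[U_f^2]\quad\text{for all }f .
\end{equation}
For such families and $0<b<1$, the theorem says that \eqref{eq:bern} for {\em all\/} $\beta<b$, together with exponential control of the right tail, is equivalent to \eqref{eq:central} for {\em all\/} $\beta<b$. As a third equivalent statement it lists that, for all $\beta<b$, $c\ge0$ and $0\le c^*<1$, there are $C^\circ,\eta^\circ>0$ with
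\begin{equation}\label{eq:quadratic}
X_f+c\eta X_f^2+c^*\mu_f\esi_\eta C^\circ\eta^{1/\gamma}\quad\text{for all $f$ and }0<\eta\le\eta^\circ .
\end{equation}
This leaves open what happens at a single exponent, and what happens without regularity or \eqref{eq:witness}. The latter condition can fail even if both tails are exponentially small. This article answers both questions, and shows in addition that the conditions are necessary for the rate of averages that they were designed to deliver.

\subsection{Overview}
We describe the results for power laws. The formal statements cover general rate functions.

\paragraph{Clipping instead of witnessing.}
Decreasing the $X_f$ preserves \eqref{eq:central} but can destroy \eqref{eq:bern}. Our main result, Theorem~\ref{thm:main}, shows that, right tails aside, this is the only difference between them. An {\em arbitrary\/} family is $\gamma$-strong if and only if its right tails are uniformly exponential and, for suitable levels $t_f$, the variables $X_f\vee(-t_f)$ satisfy the $(1-\gamma)$-Bernstein condition. The $X_f$ need not even be integrable. The levels come from a fixed-point equation (Proposition~\ref{prop:clip}).

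\paragraph{From a rate back to an ESI.}
Condition \eqref{eq:central} bounds the average of $n$ independent copies of $X_f$ from above by $O(n^{-1/(1+\gamma)})$, at every confidence level. Theorem~\ref{thm:main} contains a converse. If the right tails are uniformly exponential and such a bound holds with probability $0.51$, say, then \eqref{eq:central} holds, and so does the clipped Bernstein condition. Probability $1/2$ is not enough.

\paragraph{The two tails.}
Theorem~\ref{thm:left} characterizes the left tails for which clipping can be omitted. It can be omitted under GPM's assumptions, so their equivalence of \eqref{eq:bern} and \eqref{eq:central} holds for each $\beta<1$ separately. It can also be omitted, with no witness condition, if the left tails have bounded moments of order $(2-\beta)/(1-\beta)$, and this order is optimal. Theorem~\ref{thm:right} gives the exact cost of an unbounded right tail. At $\beta=1$, the largest $\eta$ for which one can guarantee $X_f\esi_\eta\epsilon$ is of order $\log\log(1/\epsilon)/\log(1/\epsilon)$.

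\paragraph{The second-order term.}
Statement \eqref{eq:quadratic} needs a correction, because it forces both tails to be sub-Gaussian, which GPM's assumptions do not imply. Theorem~\ref{thm:main} replaces $c\eta X_f^2$ by a Huber function, which is the same thing for bounded families and small $\eta$. Proposition~\ref{prop:quadratic} says exactly when \eqref{eq:quadratic} itself is true.

\paragraph{Related work and borrowed ideas.}
Second-order inequalities for bounded variables are due to \citet{GSE14} and \citet{KGE16}, and were used for PAC-Bayesian bounds by \citet{MGG19}. Witness conditions, including versions with a risk-dependent threshold, are due to \citet{GM20}. \citet{BGS16} and \citet{SM23} derive exponential-moment bounds from Bernstein conditions under two-sided subexponential assumptions. Clipping from below at a fixed level is a classical device for log-likelihood ratios, which satisfy $X\esi_10$ \citep{WS95}. In that setting, \citet{Kaji26} gives necessary and sufficient tail conditions for Hellinger bounds on moments, and Part~1 of Theorem~\ref{thm:left} is in the same spirit. The interpolation exponent $(p-2)/(p-1)$ in Proposition~\ref{prop:moments} also appears in \citet{DHNN16}. Our converse uses the ladder decomposition of a random walk \citep[Chapter XII]{Feller71}. Its key lemma is modelled on the resolvent formula for L\'evy processes without positive jumps \citep[see][Chapter VII]{Bertoin96}.

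Section~\ref{sec:basic} sets out three conversions between the conditions. Section~\ref{sec:when} combines them and shows where the result is sharp. The longer proofs are in the appendices. None of the proofs relies on GPM's Theorem~24.

\section{Basic Conversions}\label{sec:basic}
After fixing notation in Section~\ref{sec:prelim}, we pass from an ESI to a Bernstein condition in Section~\ref{sec:clip}, back again in Section~\ref{sec:back}, and from a deviation bound to an ESI in Section~\ref{sec:converse}.

\subsection{Preliminaries: definitions and notation}\label{sec:prelim}
All random variables are real-valued, on a probability space rich enough to carry the examples. We write $x_+=x\vee0$ and $x_-=(-x)\vee 0$. Constants never depend on $f$. As in GPM, an {\em ESI function\/} is a continuous nondecreasing map $u:(0,\infty)\to(0,\infty)$, and $X\esi_u0$ means that $X\esi_{u(\epsilon)}\epsilon$ for every $\epsilon>0$. By Jensen's inequality, an ESI remains true if $\eta$ or $u$ is decreased.

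\begin{definition}[Admissible and moderate]
An ESI function $u$ is {\em admissible\/} if $\bar u:=\sup u<\infty$ and $w(\epsilon):=\epsilon/u(\epsilon)$ is nondecreasing. We define $u(0)$ and $w(0)$ as limits. With $\Lambda(\epsilon):=\log(\e+1/\epsilon)$, we call $u$ {\em moderate\/} if $D_u:=\sup_{\epsilon>0}u(\epsilon)\Lambda(\epsilon)<\infty$.
\end{definition}
Note that $\Lambda\ge1$ and $\e^{-\Lambda(\epsilon)}\le\epsilon$. For admissible $u$, monotonicity of $u$ and $w$ gives
\begin{equation}\label{eq:admissible}
u(s\epsilon)\ge s\,u(\epsilon)\quad(0<s\le1),\qquad u(\epsilon)\,w(m)\le m\vee\epsilon\quad(m\ge0).
\end{equation}

\begin{definition}[Light, central and Bernstein families]
The family $\{X_f\}$ is
\begin{enumerate}
\item {\em light\/} if there are $a,K>0$ with $\E[\e^{aX_f}]\le K$ for all $f$;
\item {\em $u$-central\/} if there is $\kappa>0$ with $X_f\esi_{\kappa u}0$ for all $f$;
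\item {\em $u$-Bernstein\/} if there is $B>0$ with $0\le\mu_f<\infty$ and $\E[X_f^2]\le B\,w(\mu_f)$ for all $f$.
\end{enumerate}
\end{definition}
Lightness concerns only the right tail, and every $u$-central family is light. A $u$-Bernstein family has $\mu_f^2\le Bw(\mu_f)$, hence $\mu_fu(\mu_f)\le B$, so its means are bounded and it is regular.

The main examples are $u_\gamma(\epsilon)=\epsilon^\gamma\wedge1$ for $0\le\gamma\le1$. These are admissible, and they are moderate if $\gamma>0$. Being $u_\gamma$-Bernstein is the same as \eqref{eq:bern} with $\beta=1-\gamma$, where $0^0=1$. For $\gamma>0$, being $u_\gamma$-central is the same as \eqref{eq:central}. Being $u_0$-central, or {\em $0$-strong}, means that $X_f\esi_\eta0$ for a common $\eta>0$.

Finally, for $s\ge0$ we use the function of \citet{Huber64} in the form
\[
H_s(x)=\begin{cases}sx^2&\text{if }2s|x|\le1,\\ |x|-1/(4s)&\text{otherwise.}\end{cases}
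\]
It satisfies $0\le H_s(x)\le sx^2\wedge|x|$. It is $1$-Lipschitz, so $x\mapsto x+H_s(x)$ is nondecreasing.

\subsection{From an ESI to a Bernstein condition}\label{sec:clip}
The mean of a clipped variable depends on the clipping level, and the appropriate level depends in turn on that mean. We therefore choose both at once.

\begin{proposition}[Self-consistent clipping]\label{prop:clip}
Let $u$ be admissible and $X\esi_u0$. With the convention $2/0=\infty$, there is a unique $m\in[0,\infty)$ such that
\[
Y:=X\vee\bigl(-2/u(m)\bigr)\quad\text{satisfies}\quad\E[Y]=-m .
\]
Moreover, $\E[Y^2]\le17\,w(m)$.
\end{proposition}
\begin{proof}
For $\epsilon\ge0$ let $Y_\epsilon=X\vee(-2/u(\epsilon))$ and $F(\epsilon)=-\E[Y_\epsilon]$. Since $\E[X_+]<\infty$, the function $F$ is finite, continuous and nonincreasing on $(0,\infty)$. By monotone convergence it tends to $F(0)\le\infty$ as $\epsilon\downarrow0$.

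Let $\epsilon>0$ and $\eta=u(\epsilon)$. Squaring $\e^{z/2}\ge(1+z/2)_+$ gives $\e^{\eta X}\ge(1+\eta Y_\epsilon/2)^2$. Taking expectations,
\begin{equation}\label{eq:clip}
\frac\eta4\,\E[Y_\epsilon^2]\le F(\epsilon)+\frac{\e^{\eta\epsilon}-1}{\eta}.
\end{equation}
The last term vanishes as $\epsilon\downarrow0$, so $F(0)\ge0$. Hence $F(m)=m$ has exactly one solution $m\geq 0$.

We have $\e^z-1\le3.2z$ on $[0,2]$. So \eqref{eq:clip} yields $\E[Y_\epsilon^2]\le17w(\epsilon)$ whenever $F(\epsilon)\le\epsilon$ and $\epsilon u(\epsilon)\le2$. If $m>0$, this applies to $\epsilon=m$, because $m=F(m)\le2/u(m)$. If $m=0$, it applies to all small $\epsilon>0$, and Fatou's lemma finishes the proof.
\end{proof}

\subsection{From a Bernstein condition to a second-order ESI}\label{sec:back}
For admissible $u$, define
\begin{equation}\label{eq:tilde}
\tilde u(\epsilon)=\frac{\log\bigl(1+u(\epsilon)\Lambda(\epsilon)\bigr)}{\Lambda(\epsilon)} .
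\end{equation}
The right-hand side increases in $u$ and decreases in $\Lambda$, so $\tilde u$ is an ESI function. We have $\tilde u\le u$, and $\inf\tilde u/u>0$ if and only if $u$ is moderate. The next result is proved in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:back}
Let $u$ be admissible, let $\{Y_f\}$ be light and $u$-Bernstein with $m_f=-\E[Y_f]$, and let $X_f\le Y_f$. For all $c\ge0$ and $0\le c^*<1$ there is $\kappa>0$ such that
\[
X_f+H_{c\eta}(X_f)+c^*m_f\esi_\eta\epsilon\quad\text{for all $f$, all $\epsilon>0$ and all }0<\eta\le\kappa\tilde u(\epsilon).
\]
\end{proposition}

\subsection{From one confidence level to an ESI}\label{sec:converse}
Let $X_{f,1},X_{f,2},\dots$ be independent copies of $X_f$. The rate associated with $u$ is
\[
\rho_n=\inf_{\epsilon>0}\Bigl(\epsilon+\frac1{n\,u(\epsilon)}\Bigr).
\]
For $u=u_\gamma$ it lies between $n^{-1/(1+\gamma)}$ and $2n^{-1/(1+\gamma)}$. Consider the statement
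\begin{equation}\label{eq:rate}
P\Bigl(\frac1n\sum_{i=1}^nX_{f,i}>C\rho_n\Bigr)\le\delta\quad\text{for all $f$ and all $n\ge1$}.
\end{equation}

\begin{proposition}\label{prop:converse}
Let $u$ be admissible and moderate, and let $\{X_f\}$ be light. If \eqref{eq:rate} holds for some $C>0$ and some $\delta<1/2$, then $\{X_f\}$ is $u$-central.
\end{proposition}
No normal approximation is available here, since the left tails are arbitrary and the conclusion must be uniform in $f$. The proof, in Appendix~\ref{app:basic}, instead evaluates the partial sums at an independent geometric time. With $M(\theta)=\E[\e^{\theta X}]-1$, the probability of a positive deviation at that time is essentially at least $M(\theta)/(\theta M'(\theta))$. After the right tail is capped, $M$ grows at most quadratically over a long range of $\theta$, so this ratio is at least about $1/2$ somewhere in that range.

\section{When does a family satisfy a fast-rate ESI?}\label{sec:when}
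We first state the equivalence. We then examine in turn the left tail, the right tail and the second-order term.

\subsection{The equivalence}
\begin{theorem}\label{thm:main}
Let $u$ be admissible and moderate, for instance $u=u_\gamma$ with $0<\gamma\le1$. For an arbitrary family $\{X_f:f\in\cF\}$, the following are equivalent.
\begin{enumerate}
\item The family is light, and there are $t_f\in(0,\infty]$ such that $\{X_f\vee(-t_f)\}$ is $u$-Bernstein.
\item For every $c\ge0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:second}
X_f+H_{c\eta}(X_f)\esi_\eta\epsilon\quad\text{for all $f$, all $\epsilon>0$ and all }0<\eta\le\kappa u(\epsilon).
\end{equation}
\item The family is $u$-central.
\item The family is light, and for some $\delta\in(0,1/2)$ there is $C>0$ such that \eqref{eq:rate} holds.
\end{enumerate}
Moreover, let $t_f$ be as in Statement~1, $m_f=-\E[X_f\vee(-t_f)]$ and $0\le c^*<1$. Then \eqref{eq:second} holds with $c^*m_f$ added to its left-hand side, for a $\kappa$ that also depends on $c^*$.
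\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ and the last claim: the variables $Y_f=X_f\vee(-t_f)$ form a light family, because $\e^{aY_f}\le1+\e^{aX_f}$. Apply Proposition~\ref{prop:back} and use $\inf\tilde u/u>0$.

$(2)\Rightarrow(3)$: take $c=0$.

$(3)\Rightarrow(1)$: apply Proposition~\ref{prop:clip} to each $X_f$, with the admissible function $\kappa u$. This gives the $u$-Bernstein condition with $B=17/\kappa$.

$(3)\Rightarrow(4)$: let $\delta\in(0,1/2)$ be arbitrary. By independence and Markov's inequality, for every $\epsilon>0$ the average exceeds $\epsilon+\log(1/\delta)/(n\kappa u(\epsilon))$ with probability at most $\delta$. Letting $\epsilon$ run through a minimizing sequence for $\rho_n$ gives \eqref{eq:rate} with $C=1\vee\kappa^{-1}\log(1/\delta)$.

$(4)\Rightarrow(3)$ is Proposition~\ref{prop:converse}.
\end{proof}

\begin{example}[Three features that cannot be improved]
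\leavevmode
\begin{enumerate}
\item {\em The levels in Statement~1 must depend on $f$.} Let $0<\gamma\le 1$ and $p=1+1/\gamma$. For $x\ge2$ let $X_x=x^{1-p}/2-xI_x$, where $I_x$ is Bernoulli with mean $x^{-p}$. Then $\mu_x=x^{1-p}/2$ and $\E[X_x^2]\le(2\mu_x)^{1-\gamma}+\mu_x^2$, so the family is light and $u_\gamma$-Bernstein. But $X_x\vee(-t)$ has positive mean whenever $t<x/4$.
\item {\em The slope $1$ of the Huber function is maximal.} Let $X=-W$, with $W$ Pareto and of finite variance. Then $\{X\}$ satisfies Statement~3, but $\E[\e^{\eta(X+s|X|)}]=\infty$ for all $s>1$ and $\eta>0$.
\item {\em The value $\delta=1/2$ is not allowed.} A uniform random sign satisfies \eqref{eq:rate} with $\delta=1/2$ for every $u$. It is not $\gamma$-strong for any $\gamma<1$, since $\eta^{-1}\log\cosh\eta\sim\eta/2$ as $\eta\downarrow0$.
\end{enumerate}
\end{example}

\subsection{The left tail: when can clipping be omitted?}
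By Proposition~\ref{prop:clip}, every central family is a Bernstein family minus nonnegative variables. So the question reduces to one about nonnegative variables alone.

\begin{theorem}\label{thm:left}
Let $u$ be admissible.
\begin{enumerate}
\item Let $X_f\esi_{\kappa u}0$ for all $f$, and let $Y_f$ be given by Proposition~\ref{prop:clip} for $\kappa u$. Then $\{X_f\}$ is $u$-Bernstein if and only if, for some $C$ and all $f$, we have $\mu_f<\infty$ and $\E[(Y_f-X_f)^2]\le Cw(\mu_f)$.
\item Let $\cW$ be a class of nonnegative random variables such that $0\le W'\le W\in\cW$ implies $W'\in\cW$. Every $u$-central family with all $(X_f)_-\in\cW$ is $u$-Bernstein if and only if the family $\{-W:W\in\cW\}$ is $u$-Bernstein.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $W_f=Y_f-X_f$ and $m_f=-\E[Y_f]\ge0$. Then $0\le W_f\le(X_f)_-$ and $\mu_f=m_f+\E[W_f]$. Part~1 follows from the monotonicity of $w$ and
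\[
\E[W_f^2]\le\E[X_f^2]\le2\E[Y_f^2]+2\E[W_f^2]\le(34/\kappa)\,w(m_f)+2\E[W_f^2].
\]
In Part~2, the condition is necessary because $\{-W:W\in\cW\}$ is itself $u$-central. If it holds, then $W_f\in\cW$ gives $\mu_f<\infty$ and $\E[W_f^2]\le Bw(\E[W_f])\le Bw(\mu_f)$, so Part~1 applies.
\end{proof}

For polynomial tails this gives the exact exponent. The next two results are proved in Appendix~\ref{app:when}.

\begin{proposition}\label{prop:moments}
Let $0\le\gamma\le1$ and $p>2$. Every $\gamma$-strong family with
\begin{equation}\label{eq:weakp}
\sup_f\,\sup_{x>0}\,x^p\,P(X_f<-x)<\infty
\end{equation}
satisfies the $\beta$-Bernstein condition with
\[
\beta=\min\Bigl\{1-\gamma,\ \frac{p-2}{p-1}\Bigr\}.
\]
This fails for every larger $\beta$, even among families with $\sup_f\E[|X_f|^p]<\infty$.
\end{proposition}
Thus, for $0<\gamma<1$, the exponent $\beta=1-\gamma$ is preserved precisely when $p\ge1+1/\gamma=(2-\beta)/(1-\beta)$. For $\gamma=1$ the corresponding order is $2$, since for a central family the $0$-Bernstein condition is just regularity.

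\begin{corollary}\label{cor:noclip}
Let $u$ be admissible and moderate, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Each $X_f$ has a finite second moment, and the squared-witness condition \eqref{eq:witness} holds.
\item[(b)] $u=u_\gamma$ with $0<\gamma<1$, and \eqref{eq:weakp} holds with $p=1+1/\gamma$.
\item[(c)] The family $\{-X_f\}$ is light.
\end{enumerate}
Then Theorem~\ref{thm:main} holds with $t_f=\infty$ and $m_f=\mu_f$. In particular, $\{X_f\}$ is $u$-central if and only if it is light and $u$-Bernstein.
\end{corollary}
Case (a), applied to $u_{1-\beta}$ for each $\beta<b$, contains GPM's equivalence of \eqref{eq:bern} and \eqref{eq:central}. Cases (b) and (c) reach families outside their theorem. For example, the variables that equal $-x$ with probability $\e^{-x}$ and $0$ otherwise, $x\ge1$, satisfy (b) and (c) but violate \eqref{eq:witness}.

\subsection{The right tail: approaching the strong ESI}
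We assumed that $u$ is moderate. The following theorem, proved in Appendix~\ref{app:when}, shows that this cannot be weakened, and identifies what is true for all other admissible $u$.

\begin{theorem}\label{thm:right}
Let $u$ be admissible, and let $\tilde u$ be given by \eqref{eq:tilde}.
\begin{enumerate}
\item Every light $u$-Bernstein family is $\tilde u$-central.
\item There is a light $u$-Bernstein family, uniformly bounded from below, with the following property. If $0<\epsilon<1\wedge(36\bar u)^{-1}$ and $X_f\esi_\eta\epsilon$ for all $f$, then $\eta\le9\tilde u(\epsilon)$.
\end{enumerate}
Consequently, the implication $(1)\Rightarrow(3)$ of Theorem~\ref{thm:main} holds for all families if and only if $u$ is moderate.
\end{theorem}
For the $1$-Bernstein condition, $u\equiv1$ and $\tilde u(\epsilon)\sim\log\log(1/\epsilon)/\log(1/\epsilon)$ as $\epsilon\downarrow0$. In this case GPM's theorem gives $\epsilon^\gamma$ for every $\gamma>0$. The family in Part~2 is regular and satisfies \eqref{eq:witness} with $U_f=(X_f)_-$, so $\tilde u$ is optimal under their assumptions as well.

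\begin{remark}
At $\gamma=0$, the familiar computation for log-likelihood ratios restores an equivalence, with an exponentially weighted second moment. A family is $0$-strong if and only if, for some $t,a,B>0$, the variables $Y_f=X_f\vee(-t)$ satisfy $\E[Y_f^2\e^{a(Y_f)_+}]\le-B\,\E[Y_f]$. Sufficiency, with $\eta=a\wedge(2/B)$, follows from $\e^z\le1+z+\frac12z^2\e^{z_+}$. Necessity, with $(t,a,B)=(2/\eta,\eta/2,4/\eta)$, follows from $\e^z\ge1+y+\frac14y^2\e^{y_+/2}$, where $y=z\vee(-2)$. For $z\le0$ this is the inequality used for \eqref{eq:clip}, and for $z\ge0$ it follows by squaring $\e^{z/2}\ge1+(z/2)\e^{z/4}$.
\end{remark}

\subsection{The quadratic term}
We return to the inequality \eqref{eq:quadratic}.

\begin{example}
Let $X=E-2$, with $E$ standard exponential. The family $\{X\}$ is regular and bounded from below, so it satisfies \eqref{eq:witness} with $U=X_-$. It has $\mu=1$ and $\E[X^2]=2$, so it satisfies \eqref{eq:bern} for every $\beta$. It is $0$-strong, since $\E[\e^{X/2}]=2/\e<1$. Yet $\E[\e^{\eta X+c\eta^2X^2}]=\infty$ for all $c,\eta>0$.
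\end{example}
So the implication leading to \eqref{eq:quadratic} in GPM's Theorem~24 does not hold as printed in the arXiv version. The Taylor remainder in its proof omits the quadratic term from the exponent. The exact range of validity is as follows; the proof is in Appendix~\ref{app:when}.

\begin{proposition}\label{prop:quadratic}
Let $0<\gamma\le1$ and let the $X_f$ be integrable. The following are equivalent.
\begin{enumerate}
\item For all $c\ge0$ and $0\le c^*<1$ there are $C^\circ,\eta^\circ>0$ such that \eqref{eq:quadratic} holds.
\item The family is $\gamma$-strong, and $\sup_f\E[\e^{aX_f^2}]<\infty$ for some $a>0$.
\end{enumerate}
\end{proposition}

\section{Discussion}
For moderate $u$, the central condition is the Bernstein condition with an exponential right tail, closed under making the variables smaller. Witness and moment conditions play no part in this equivalence. Their role is to let the clipped risk $m_f$ be replaced by the true risk $\mu_f$, and the clipped second moment by the true one.

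The inequality in Theorem~\ref{thm:main} can be used like any other ESI. Let $L_{f,i}=-X_{f,i}$ be the excess losses of countably many predictors on an i.i.d.\ sample, let $\Pi_0$ be a prior and let $\hat\Pi$ be a data-dependent distribution on $\cF$. Summing over the sample and applying the usual change of measure (GPM, Proposition~25) gives, for $\eta\le\kappa u(\epsilon)$ and whenever the expectations exist,
\[
\E_{f\sim\hat\Pi}\Bigl[c^*m_f+\frac1n\sum_{i=1}^n\bigl(H_{c\eta}(L_{f,i})-L_{f,i}\bigr)\Bigr]\esi_{n\eta}\epsilon+\frac{\mathrm{KL}(\hat\Pi\|\Pi_0)}{n\eta}.
\]
This needs only the central condition, and it bounds the true excess risk in the cases of Corollary~\ref{cor:noclip}.

The results have two limitations. The necessity in Statement~4 concerns the averages of individual variables, uniformly over the family; it is not a minimax lower bound for learning algorithms. Also, our optimality claims concern exponents, orders of growth and thresholds. We have not optimized constants such as $17$ and $9$.

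\appendix
\section{Proofs for Section~\ref{sec:basic}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:back}]
Drop the index $f$. We are given $\E[\e^{aY}]\le K$ and $V:=\E[Y^2]\le Bw(m)$. Put $G=Y+H_{c\eta}(Y)$. Since $X+H_{c\eta}(X)\le G$, it suffices to show that $G+c^*m\esi_\eta\epsilon$.

We have $|G|\le2|Y|$, $G_+\le2Y_+$ and $\E[G]\le-m+c\eta V$. The inequalities $\e^z\le1+z+\frac12z^2\e^{z_+}$ and $\log x\le x-1$ therefore give
\begin{equation}\label{eq:taylor}
\frac1\eta\log\E[\e^{\eta G}]\le-m+c\eta V+2\eta\,\E[Y^2\e^{2\eta Y_+}].
\end{equation}
Write $\Lambda=\Lambda(\epsilon)$, $z=u(\epsilon)\Lambda$ and $b=2\Lambda/a$. Assume that $\kappa(1\vee\bar u)\le a/8$, and let $\eta\le\kappa\tilde u(\epsilon)$. We split the last expectation at $b$.

First, $2\eta b\le(4\kappa/a)\log(1+z)\le\frac12\log(1+z)$. Using $\sqrt{1+z}\,\log(1+z)\le z$, we find
\[
\eta\,\E[Y^2\e^{2\eta Y_+}\ind{Y\le b}]\le\eta\e^{2\eta b}V\le\frac{\kappa\sqrt{1+z}\,\log(1+z)}{\Lambda}\,V\le\kappa u(\epsilon)V .
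\]
Second, for $y>b$ we have $y^2\le32a^{-2}\e^{ay/4}$, $\e^{2\eta y}\le\e^{ay/4}$ and $\e^{-ay/2}\le\e^{-\Lambda}\le\epsilon$. Hence
\[
\eta\,\E[Y^2\e^{2\eta Y_+}\ind{Y>b}]\le32\kappa\bar uKa^{-2}\epsilon .
\]
Also $\eta\le\kappa u(\epsilon)$, and $u(\epsilon)V\le B(m+\epsilon)$ by \eqref{eq:admissible}. So the right-hand side of \eqref{eq:taylor} is at most
\[
-m+(c+2)\kappa B(m+\epsilon)+64\kappa\bar uKa^{-2}\epsilon .
\]
This is at most $-c^*m+\epsilon$ if $\kappa$ is small enough in terms of $a,K,B,\bar u,c$ and $c^*$.
\end{proof}

The proof of Proposition~\ref{prop:converse} rests on the following lower bound, which makes no assumption on the left tail.

\begin{lemma}[A random walk at a geometric time]\label{lem:walk}
Let $Z\le b$ for a constant $b>0$, let $M(\theta)=\E[\e^{\theta Z}]-1$, and fix $\theta>0$ with $M(\theta)>0$. Let $S_n$ be the sum of $n$ independent copies of $Z$, with $S_0=0$. Let $N$ be independent of these, with $P(N=n)=(1-r)r^n$ for $n\ge0$, where $r=1/(1+M(\theta))$. Then $\E[N]=1/M(\theta)$ and, for all $x\ge0$,
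\[
P(S_N>x)\ge\frac{M(\theta)}{\theta M'(\theta)}\,\e^{-\theta(x+b)} .
\]
\end{lemma}
\begin{proof}
We have $\E[N]=r/(1-r)=1/M(\theta)$. Let $Q$ be the law under which the steps are i.i.d.\ with density $r\e^{\theta z}$ relative to the law of $Z$. Under $Q$ they are integrable, because $z\e^{\theta z}$ is bounded on $(-\infty,b]$. Their mean is $d=rM'(\theta)$. This is positive, because $M$ is convex and $M(0)=0<M(\theta)$.

Let $U(A)=\sum_{n\ge0}Q(S_n\in A)$. Since $r^nP(S_n>x)=\E_Q[\e^{-\theta S_n}\ind{S_n>x}]$, Tonelli's theorem gives
\begin{equation}\label{eq:resolvent}
P(S_N>x)=(1-r)\int_{(x,\infty)}\e^{-\theta y}\,U(\dd y)=(1-r)\int_x^\infty\theta\e^{-\theta y}\,U((x,y])\,\dd y .
\end{equation}
We claim that
\begin{equation}\label{eq:renewal}
U((x,y])\ge(y-x-b)/d\quad\text{for }0\le x\le y .
\end{equation}
Let $T_0=0$, and let $T_{k+1}$ be the first $n>T_k$ with $S_n>S_{T_k}$. Wald's equation gives $d\,\E_Q[T_1\wedge n]=\E_Q[S_{T_1\wedge n}]\le b$. So $\E_Q[T_1]<\infty$, and $h:=\E_Q[S_{T_1}]=d\,\E_Q[T_1]$.

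The ladder heights $(S_{T_k})_{k\ge0}$ form a random walk with steps in $(0,b]$ and mean step $h$. Let $U_+(A)=\sum_{k\ge0}Q(S_{T_k}\in A)$. For $y\ge0$, the number of ladder heights in $[0,y]$ equals the index of the first one above $y$, and that one lies in $(y,y+b]$. By Wald's equation again, $y\le h\,U_+([0,y])\le y+b$. Hence
\[
U_+((x,y])\ge(y-x-b)/h\quad\text{for }0\le x\le y .
\]
Now split time into the blocks $[T_k,T_{k+1})$. The increments after $T_k$ are independent of $S_{T_k}$ and form a copy of the original walk. Since $S_j\le0$ for $j<T_1$, we obtain
\[
U((x,y])=\E_Q\Bigl[\sum_{j=0}^{T_1-1}U_+((x-S_j,y-S_j])\Bigr]\ge\E_Q[T_1]\,\frac{y-x-b}h ,
\]
which is \eqref{eq:renewal}. Inserting it into \eqref{eq:resolvent} for $y\ge x+b$ gives $P(S_N>x)\ge(1-r)\e^{-\theta(x+b)}/(\theta d)$. Finally, $(1-r)/d=M(\theta)/M'(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
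Let $\E[\e^{aX_f}]\le K$ for all $f$. For $R>2$ put $\lambda_R=\log(\e R^2/2)/\log(R/2)$, which tends to $2$ as $R\to\infty$. Since $\delta<1/2$, we can fix $R>2$ and $0<\tau<1$ such that
\[
\Delta:=\e^{-2\tau}/\lambda_R-\delta>0 .
\]
Let $0<\kappa<1$; the smallness conditions imposed on it below depend neither on $f$ nor on $\epsilon$. Fix $X=X_f$ and $\epsilon>0$, and set
\[
\eta=\kappa u(\epsilon),\qquad b=\frac{\tau}{R\eta},\qquad Z=X\wedge b,\qquad M(\theta)=\E[\e^{\theta Z}]-1 .
\]
In Steps 1 and 2 we show that $M(\eta)\le\eta\epsilon/2$. Suppose that this fails. Then, by convexity and $M(0)=0$,
\begin{equation}\label{eq:Mlarge}
M(\theta)>\theta\epsilon/2\quad\text{for all }\theta\ge\eta .
\end{equation}

{\em Step 1: choice of $\theta$.} Let $W=\e^{\eta Z}$, so that $0<W\le\e^{1/R}$. On $[0,\e^{1/R}]$ the second derivative of $v\mapsto v^R$ is at most $\e R^2$. Thus $W^R\le1+R(W-1)+\frac12\e R^2(W-1)^2$. Taking expectations and using $M(\eta)>0$,
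\[
M(R\eta)\le RM(\eta)+\tfrac12\e R^2\bigl(M(2\eta)-2M(\eta)\bigr)\le\tfrac12\e R^2M(2\eta).
\]
By the mean value theorem for $s\mapsto\log M(\e^s)$, there is $\theta\in[2\eta,R\eta]$ with $\theta M'(\theta)/M(\theta)\le\lambda_R$. Apply Lemma~\ref{lem:walk} with this $\theta$ and $x=\tau/\theta$. Since $\theta b\le\tau$,
\begin{equation}\label{eq:lower}
P(S_N>\tau/\theta)\ge\e^{-2\tau}/\lambda_R=\delta+\Delta .
\end{equation}

{\em Step 2: comparison with the assumed rate.} Let $\epsilon'=\sqrt\kappa\,\epsilon$. Since $Z\le X$ and $n\rho_n\le n\epsilon'+1/u(\epsilon')$, assumption \eqref{eq:rate} gives $P\bigl(S_n>C(n\epsilon'+1/u(\epsilon'))\bigr)\le\delta$ for all $n\ge1$. This is trivially true for $n=0$ too. Conditioning on $N$ and then using Markov's inequality,
\[
P(S_N>\tau/\theta)\le\delta+P\Bigl(C\bigl(N\epsilon'+1/u(\epsilon')\bigr)>\tau/\theta\Bigr)\le\delta+\frac C\tau\Bigl(\frac{\theta\epsilon'}{M(\theta)}+\frac{\theta}{u(\epsilon')}\Bigr).
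\]
The first term in the last bracket is at most $2\sqrt\kappa$, by \eqref{eq:Mlarge}. The second is at most $R\kappa u(\epsilon)/u(\epsilon')\le R\sqrt\kappa$, by \eqref{eq:admissible}. This contradicts \eqref{eq:lower} once $C(2+R)\sqrt\kappa<\tau\Delta$. For such $\kappa$, therefore, $M(\eta)\le\eta\epsilon/2$.

{\em Step 3: removing the cap.} If $\kappa\bar u\le a/2$, then $\eta\le a/2$ and
\[
\E[\e^{\eta X}]-\E[\e^{\eta Z}]=\int_b^\infty\eta\e^{\eta y}P(X>y)\,\dd y\le\frac{2K}a\,\eta\,\e^{-ab/2}.
\]
Since $u$ is moderate, $b\ge\tau\Lambda(\epsilon)/(R\kappa D_u)$. As $\Lambda\ge1$, for small enough $\kappa$ this gives $\e^{-ab/2}\le\frac a{4K}\e^{-\Lambda(\epsilon)}\le\frac{a\epsilon}{4K}$. Altogether, $\E[\e^{\eta X}]\le1+\eta\epsilon\le\e^{\eta\epsilon}$. Hence $X\esi_{\kappa u}0$.
\end{proof}

\section{Proofs for Section~\ref{sec:when}}\label{app:when}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
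Let $D$ be the supremum in \eqref{eq:weakp}, and let $\cW$ consist of all $W\ge0$ with $P(W>x)\le Dx^{-p}$ for all $x>0$. For $W\in\cW$, the mean $\nu=\E[W]$ is finite, and for every $t>0$
\begin{equation}\label{eq:interpolate}
\E[W^2]\le2t\nu+2\int_t^\infty xP(W>x)\,\dd x .
\end{equation}
The last term is at most $2Dt^{2-p}/(p-2)$. If $\nu>0$, the choice $t=\nu^{-1/(p-1)}$ gives $\E[W^2]\le(2+2D/(p-2))\,\nu^{(p-2)/(p-1)}$, and this is trivial if $\nu=0$.

Let $\gamma'=\gamma\vee\frac1{p-1}$. Since $u_\gamma$ is nonincreasing in $\gamma$, the family $\{-W:W\in\cW\}$ is $u_{\gamma'}$-Bernstein and $\{X_f\}$ is $u_{\gamma'}$-central. By Part~2 of Theorem~\ref{thm:left}, $\{X_f\}$ is $u_{\gamma'}$-Bernstein. This is the first claim.

For optimality we give one family for each term of the minimum. For $x\ge1$, let $X_x=-x$ with probability $x^{-p}$, and $X_x=0$ otherwise. These variables are nonpositive, hence $\gamma$-strong, and $\E[|X_x|^p]=1$. They have $\E[X_x^2]=\mu_x^{(p-2)/(p-1)}$, with $\mu_x=x^{1-p}\to0$ as $x\to\infty$.

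Next, let $u=u_\gamma$ and let $\sigma$ be a uniform random sign. For $0<m\le1$ put $X_m=\sqrt{w(m)}\,\sigma-m$, so that $|X_m|\le2$. With $\eta=u(\epsilon)$, \eqref{eq:admissible} gives $\eta^{-1}\log\E[\e^{\eta X_m}]\le-m+\eta w(m)/2\le\epsilon$. So this family is $\gamma$-strong. It has $\mu_m=m$ and $\E[X_m^2]\ge m^{1-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noclip}]
It suffices to show in each case that a $u$-central family is $u$-Bernstein.

{\em Case (a).} Let $X_f\esi_{\kappa u}0$, and decrease $\kappa$ until $2/(\kappa\bar u)\ge\sqrt{C_0}$. The variable $Y_f$ given by Proposition~\ref{prop:clip} for $\kappa u$ then equals $X_f$ on $\{X_f>-\sqrt{C_0}\}$. For either choice of $U_f$, \eqref{eq:witness} implies $\E[X_f^2\ind{X_f\le-\sqrt{C_0}}]\le c_0\E[X_f^2]$. Since $0\le m_f\le\mu_f<\infty$,
\[
(1-c_0)\,\E[X_f^2]\le\E[Y_f^2]\le(17/\kappa)\,w(m_f)\le(17/\kappa)\,w(\mu_f).
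\]

{\em Case (b)\/} is Proposition~\ref{prop:moments}.

{\em Case (c).} Let $\E[\e^{-aX_f}]\le K$, and let $\cW$ consist of all $W\ge0$ with $P(W>x)\le K\e^{-ax}$ for all $x>0$. For $W\in\cW$ with mean $\nu>0$, take $t=\Lambda(\nu)/a$ in \eqref{eq:interpolate}. Since $\e^{-at}\le\nu$,
\[
\E[W^2]\le2t\nu+2K(t/a+1/a^2)\,\nu\le C\nu\Lambda(\nu)\le CD_u\,w(\nu),
\]
where $C=2/a+4K/a^2$. Now apply Part~2 of Theorem~\ref{thm:left}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:right}]
{\em Part 1\/} is Proposition~\ref{prop:back} with $Y_f=X_f$ and $c=c^*=0$.

{\em Part 2.} For $0<\epsilon\le1$, abbreviate $w=w(\epsilon)$, $\Lambda=\Lambda(\epsilon)$ and $z=u(\epsilon)\Lambda$. Let $\sigma$ be a uniform random sign. The family consists of the variables
\[
X_\epsilon=\sqrt w\,\sigma-\epsilon\qquad\text{and, whenever $z>1$,}\qquad X'_\epsilon=\Lambda\,(I-q)-\epsilon ,
\]
where $I$ is Bernoulli with mean $q=w/\Lambda^2$. Note that $q\le q\Lambda=\epsilon/z\le\epsilon$.

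Both variables have mean $-\epsilon$ and second moment at most $w+\epsilon^2\le(1+\bar u)w$, so the family is $u$-Bernstein. It is light and bounded from below, because $|X_\epsilon|\le\sqrt{w(1)}+1$, $X'_\epsilon\ge-2$ and $\E[\e^{X'_\epsilon}]\le1+q\e^\Lambda\le2+\e$.

Let $\epsilon<1\wedge(36\bar u)^{-1}$, and suppose that every member $X$ of the family satisfies $X\esi_\eta\epsilon$. For $X_\epsilon$ this says $\log\cosh(\eta\sqrt w)\le2\eta\epsilon$. We have $\log\cosh x\ge(x^2\wedge x)/3$ for $x\ge0$: on $[0,1]$ use $\cosh x\ge1+x^2/2$, and beyond $1$ use convexity. Hence $(\eta w)\wedge\sqrt w\le6\epsilon$. Since $\sqrt w\ge\sqrt{\epsilon/\bar u}>6\epsilon$, we conclude that $\eta\le6u(\epsilon)$.

If $z\le1$, then $\tilde u(\epsilon)\ge u(\epsilon)\log2$, and so $\eta\le9\tilde u(\epsilon)$. If $z>1$, the ESI for $X'_\epsilon$ gives
\[
q(\e^{\eta\Lambda}-1)\le\e^{\eta(q\Lambda+2\epsilon)}-1\le\e^{3\eta\epsilon}-1\le6\eta\epsilon ,
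\]
where we used $3\eta\epsilon\le18\bar u\epsilon<1$. Therefore
\[
\e^{\eta\Lambda/2}\le\frac{\e^{\eta\Lambda}-1}{\eta\Lambda}\le\frac{6\epsilon}{q\Lambda}=6z\le(1+z)^3 ,
\]
which says that $\eta\le6\tilde u(\epsilon)$.

For the last claim, suppose that $u$ is not moderate. As $u$ is bounded, $u(\epsilon)\Lambda(\epsilon)\to\infty$ along some sequence $\epsilon\downarrow0$. Along it, $\tilde u(\epsilon)/u(\epsilon)\to0$. The family above thus satisfies Statement~1 of Theorem~\ref{thm:main}, with $t_f=\infty$, but is not $u$-central.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
$(1)\Rightarrow(2)$. Taking $c=c^*=0$ gives \eqref{eq:central}. Taking $c=1$ and $c^*=0$ shows that $\sup_f\E[\e^{\eta X_f+\eta^2X_f^2}]<\infty$ for some $\eta>0$. Since $z+z^2\ge(z^2-1)/2$, we can take $a=\eta^2/2$.

$(2)\Rightarrow(1)$. Let $\E[\e^{aX_f^2}]\le K$. The family $\{-X_f\}$ is light, so Corollary~\ref{cor:noclip}(c) applies. It gives $\bar\mu:=\sup_f\mu_f<\infty$ and a $\kappa>0$ such that
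\[
X_f+H_{c\eta}(X_f)+c^*\mu_f\esi_\eta\epsilon\quad\text{for }0<\eta\le\kappa,\quad\text{where }\epsilon=(\eta/\kappa)^{1/\gamma}.
\]
If $c=0$ we are done, so let $c>0$. Where $2c\eta|X_f|\le1$, we have $H_{c\eta}(X_f)=c\eta X_f^2$. Where $2c\eta|X_f|>1$, and if $3c\eta^2\le a/2$, we have
\[
\eta X_f+c\eta^2X_f^2\le3c\eta^2X_f^2\le aX_f^2-\frac a{8c^2\eta^2}.
\]
Therefore
\[
\E\bigl[\e^{\eta(X_f+c\eta X_f^2+c^*\mu_f)}\bigr]\le\e^{\eta\epsilon}+K\exp\Bigl(\eta\bar\mu-\frac a{8c^2\eta^2}\Bigr).
\]
The last term vanishes faster than any power of $\eta$, so it is at most $\eta\epsilon$ for all small $\eta$. The sum is then at most $\e^{2\eta\epsilon}$, which is \eqref{eq:quadratic} with $C^\circ=2\kappa^{-1/\gamma}$.
\end{proof}

\end{document}
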